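# The Price of a Sharp Cutoff: A Logarithmic Lower Bound for Harmonic Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Harmonic Sampling (Katsman & Gilbert, 2026) samples a density on a closed manifold by reversing the heat flow of its first $N$ harmonics. These coefficients determine any target to Wasserstein accuracy $O(N^{-1/d})$. We show that the sampler does not reach this accuracy, even when its ODE is solved exactly. On every closed connected manifold of dimension $d\ge2$, and for every large $N$, we construct a smooth positive target, depending on $N$, whose samples are displaced by order $N^{-1/d}\log N$. In dimensions two and three we prove a matching upper bound for all targets. This determines the worst-case rate on $S^2$, $S^3$ and $SU(2)$. We also determine how much tapering removes the loss. With Riesz weights of order $\alpha$ on the coefficients, the logarithmic lower bound persists for $0\le\alpha<(d-1)/2$, and the optimal rate $N^{-1/d}$ holds for $\alpha>(d-1)/2$. The critical order is left open.

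## 1. Introduction

A sampler that needs no training can be analyzed exactly. Harmonic Sampling expands the target in Laplace–Beltrami eigenfunctions, solves the heat equation term by term, and carries uniform samples backward along the probability flow. In practice the series is cut after $N$ terms. For a fixed smooth positive target, Katsman & Gilbert (2026, Theorem 3) prove that the resulting error in the vector field eventually decays faster than every power of $N$.

That guarantee begins at a target-dependent threshold, beyond which the truncated density is positive. It leaves open what a given budget of $N$ harmonics guarantees uniformly over targets. There is a natural benchmark: the first $N$ coefficients locate a measure to within one wavelength, of order $N^{-1/d}$, and no method that sees only these coefficients can do better in the worst case.

We show that Harmonic Sampling misses this benchmark by an unbounded factor. Truncation surrounds each concentrated piece of the target with slowly decaying ripples. We arrange a vanishing fraction of the mass so that its ripples combine into an exponentially growing wave near almost all of the remaining mass. The sampler climbs this wave for order $\log N$ wavelengths.

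On a closed connected manifold of dimension $d\ge2$, we prove the following.

(i) **A lower bound.** For every large $N$, some smooth positive target has almost all of its samples displaced by order $N^{-1/d}\log N$. The same holds after Riesz tapering of any order below $(d-1)/2$ (Theorem 1).

(ii) **Sharpness.** For $d\in\{2,3\}$, the $W_1$ error is $O(N^{-1/d}\log N)$ for every target, whether or not its truncation is positive. In higher dimensions this holds with tapering of order at least $(d-3)/2$ (Theorem 2).

(iii) **A repair.** Tapering of any order above $(d-1)/2$ gives the optimal rate $N^{-1/d}$ from the same coefficients (Corollary 1).

## 2. Related Work

**Heat Flow Transport and Spectral Samplers.** The untruncated flow is the construction of Kim & Milman (2012). Fathi et al. (2024) study its Lipschitz properties on manifolds. Khoo et al. (2025) expand the score in an eigenbasis and analyze the error in a perturbative regime. Zhou (2026) shows that small score errors need not imply Wasserstein convergence. In our setting the erroneous field cannot be chosen freely: it must come from truncating a nonnegative target. We know of no earlier lower bound for Harmonic Sampling beyond the order $N^{-1/d}$ that applies to every method.

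**Flows of Signed Densities.** Liao et al. (2026) show that a rectified flow driven by a signed density stays in the positive region and samples the restriction of that density to a reachable set. Lemma 1 is the heat flow version of their observation. Its proof follows the argument that Bohmian trajectories avoid nodes (Berndl et al., 1995).

**Recovering Measures from Low Frequencies.** The one-wavelength benchmark is known. See Catala et al. (2024) for trigonometric approximation of measures, and Borda & Cuenin (2025) for smoothing inequalities on manifolds. These works compare measures through their coefficients. The output of a sign-changing flow depends nonlinearly on the coefficients and need not reproduce them.

**Superoscillation.** Berry (1994) observed that real plane waves can locally imitate an evanescent wave, at an exponential cost in amplitude. One such region is not enough here, because almost all of the target must be displaced. The main step of our construction reproduces the same wave at polynomially many sites using a single set of sources.

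## 3. Background

### 3.1. Harmonics, Riesz Means and Heat Flow

Let $\mathcal M$ be a smooth closed connected Riemannian manifold of dimension $d\ge2$ and volume $V$. Let $h_0,h_1,\dots$ be a real orthonormal eigenbasis, with $-\Delta h_n=\lambda_nh_n$ and $0=\lambda_0<\lambda_1\le\cdots$. Put

$$L=\sqrt{\lambda_N}\asymp N^{1/d},\qquad \alpha_*=\frac{d-1}{2}.$$

We write $W_1$ for the 1-Wasserstein distance. The norm $\|\cdot\|_1$ is the $L^1$ norm, or the total variation norm of a measure. Constants may depend on $\mathcal M$ and on the Riesz order, but not on $N$ or the target. Throughout, $N$ is large. We use three classical facts.

**(F1) Local Weyl law** (Hörmander, 1968). Uniformly in $x$,
$$\sum_{\lambda_n\le \ell^2}h_n(x)^2=c_d\ell^d+O((1+\ell)^{d-1}).$$
Fix $p\in\mathcal M$ and identify $x\in\mathbb R^d$ with $\exp_p(x/L)$. Uniformly for $|x|,|y|\le L^{1/4}$ and $0\le a\le1$,

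$$L^{-d}\sum_{\lambda_n\le a^2L^2}h_n(x)h_n(y)=(2\pi)^{-d}\int_{|\zeta|\le a}e^{i\zeta\cdot(x-y)}d\zeta+O(L^{-1/2}).\tag{1}$$

In this normalization, Hörmander's formula has remainder $O(1/L)$, and its phase is within $O(|x-y|^2/L)$ of the linear one. We also use the Bernstein inequality $\|\nabla^jf\|_\infty\le CL^{j+d/2}\|f\|_2$ for $j\le2$ and $f\in\operatorname{span}(h_0,\dots,h_N)$.

**(F2) Riesz means.** The operators $(1+\Delta/\ell^2)_+^\alpha$ are bounded on $L^1$, uniformly in $\ell$, when $\alpha>\alpha_*$ (Sogge, 1987). They are uniformly of weak type $(1,1)$ when $\alpha=\alpha_*$ (Christ & Sogge, 1988). By (F1), their kernels at $\ell=L$ are $O(L^d)$. Integrating the distribution function therefore gives, for every probability measure $\nu$,

$$\|(1+\Delta/L^2)_+^{\alpha}\nu\|_1\le C\log L\qquad(\alpha\ge\alpha_*).\tag{2}$$

**(F3) Fisher information.** If $\nu$ is a probability measure and $\rho=e^{\tau\Delta}\nu$, then $\int|\nabla\rho|^2/\rho\le C/\tau$. This follows from Li & Yau (1986) for $\tau\le1$ and from the spectral gap afterward. By Cauchy–Schwarz, it implies
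$$\|\nabla e^{\tau\Delta}f\|_1\le C\tau^{-1/2}\|f\|_1,\qquad W_1(e^{\tau\Delta}\nu,\nu)\le C\sqrt\tau.$$

### 3.2. The Truncated Sampler

For a probability measure $\nu$ and an order $\alpha\ge0$, set

$$u_\tau(x)=\sum_{n=0}^N\Big(1-\frac{\lambda_n}{L^2}\Big)^{\alpha}e^{-\lambda_n\tau}a_nh_n(x),\qquad a_n=\int h_n\,d\nu,\tag{3}$$

with the convention $0^0=1$. The sampler starts from a uniform point at $\tau=\infty$ and solves

$$\dot X_\tau=-\nabla\log u_\tau(X_\tau)\tag{4}$$

down to $\tau=0$. For $\alpha=0$, the substitution $t=e^{-\lambda_1\tau/2}$ gives exactly the truncated flow of Katsman & Gilbert. We write $\mu_\tau$ for the law of $X_\tau$, so that the output is $\mu_0$. Both the coefficients and the integration of (4) are taken to be exact.

## 4. The Worst-Case Error of Harmonic Sampling

### 4.1. The Law of the Truncated Flow

The function $u_\tau$ may change sign, so we first check that the sampler is well defined.

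**Lemma 1 (Restriction Law).** *For every probability measure $\nu$, almost every trajectory of (4) reaches $\tau=0$ without leaving $\{u>0\}$. For each $\tau\ge0$, the law $\mu_\tau$ has density $u_\tau\mathbf 1_{\Omega_\tau}$ for some open set $\Omega_\tau\subset\{u_\tau>0\}$.*

*Proof.* See Appendix A.1.

### 4.2. A Logarithmic Lower Bound

**Theorem 1 (Displacement of Almost All Samples).** *Let $d\ge2$ and $0\le\alpha<\alpha_*$. There is $c=c(d,\alpha)>0$ with the following property. For every sufficiently large $N$, there are a smooth strictly positive density $\nu$ and sets $\mathcal A,\mathcal B\subset\mathcal M$ such that*

$$\nu(\mathcal A)=1-o(1),\qquad \mu_0(\mathcal B)=1-o(1),\qquad \operatorname{dist}(\mathcal A,\mathcal B)\ge c\,\frac{\log L}{L}$$

*as $N\to\infty$. In particular, $W_1(\mu_0,\nu)\ge(c-o(1))L^{-1}\log L$.*

*Proof.* See Appendix B.

To see the mechanism, measure length in units of $1/L$ and time by $s=L^2\tau$. The target consists of many equal bumps and a few distant sources of small total mass. Near each bump, the truncated solution is approximately proportional to

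$$g_s(\xi)+e^{S-s}e^{\xi_1}\cos(\sqrt2\,\xi_2),\qquad S\asymp\log L,$$

where $g_s$ is the diffused bump. The second term is negligible while $s$ is well above $S$, so the samples first gather correctly. That term then takes over. Its logarithmic derivative in $\xi_1$ equals one, and it moves the samples a distance of about $S$ in the remaining time.

### 4.3. Matching Upper Bounds

**Theorem 2 (Uniform Error Bounds).** *Let $\nu$ be any probability measure on $\mathcal M$, and let $\alpha\ge0$.*

*(a) We have $W_1(\mu_0,\nu)\le C\|u_0\|_1/L$.*

*(b) If $\alpha\ge\alpha_*-1$, then $W_1(\mu_0,\nu)\le CL^{-1}\log L$.*

*Proof.* See Appendix C.1.

Let $\mathcal E_N^\alpha$ be the supremum of $W_1(\mu_0,\nu)$ over smooth strictly positive densities $\nu$.

**Corollary 1 (Rates and the Critical Order).** *For $d\ge2$ and fixed $\alpha\ge0$, as $N\to\infty$,*

$$\begin{aligned}
\mathcal E_N^\alpha&\asymp N^{-1/d}&&\text{if }\alpha>\alpha_*,\\
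\mathcal E_N^\alpha&\asymp N^{-1/d}\log N&&\text{if }\alpha_*-1\le\alpha<\alpha_*,\\
\mathcal E_N^\alpha&\gtrsim N^{-1/d}\log N&&\text{if }\alpha<\alpha_*-1.
\end{aligned}$$

*Proof.* See Appendix C.2.

## 5. Consequences for Spheres and Special Unitary Groups

For the manifolds in the experiments of Katsman & Gilbert, Corollary 1 gives the following worst-case errors.

| Manifold | Sharp cutoff ($\alpha=0$) | Rate with tapering | Sufficient order |
|---|---|---|---|
| $S^2$ | $\Theta(N^{-1/2}\log N)$ | $\Theta(N^{-1/2})$ | $\alpha>1/2$ |
| $S^3$, $SU(2)$ | $\Theta(N^{-1/3}\log N)$ | $\Theta(N^{-1/3})$ | $\alpha>1$ |
| $SU(3)$ | $\Omega(N^{-1/8}\log N)$ | $\Theta(N^{-1/8})$ | $\alpha>7/2$ |

Here $N$ counts the full eigenbasis, and our targets are not conjugation invariant. The lower bound is asymptotic, and its constant is small.

The hard targets must depend on $N$, since a fixed smooth positive target enjoys super-algebraic convergence when $\alpha=0$. Their $L^2$ norms must also diverge, by Theorem 2(a). A uniform lower bound on the density does not remove the logarithm: the $W_1$ lower bound holds even for targets with $\nu\ge1/(2V)$ (Appendix B.4).

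## 6. Conclusion and Future Work

On every closed connected manifold of dimension at least two, a sharp spectral cutoff costs Harmonic Sampling at least a logarithmic factor in worst-case $W_1$ error. In dimensions two and three it costs exactly that factor. The Bochner–Riesz index $(d-1)/2$ separates the tapers that attain the optimal rate from those that do not.

**Future Work.** At $\alpha=\alpha_*$, our bounds leave the rate between $N^{-1/d}$ and $N^{-1/d}\log N$. For $\alpha<\alpha_*-1$ we do not claim that the lower bound is sharp. The corresponding problem for class functions and character expansions also remains open.

## Impact Statement

This is a theoretical study of a sampling algorithm. Its practical message is that tapering the coefficients improves the worst-case guarantee at essentially no cost.

# Appendix

## A. The Truncated Flow

### A.1. Proof of Lemma 1 (Restriction Law)

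Choose $T_*$ such that $u_\tau>0$ for all $\tau\ge T_*$. Apply Theorem 1 of Katsman & Gilbert to the smooth positive density $u_{T_*}$. It shows that $X_\tau$ exists and has density $u_\tau$ for $\tau\ge T_*$.

Continue each trajectory toward $\tau=0$ for as long as it stays in the open set $\{u>0\}$, where the field is smooth. The starting points that survive until $\tau$ form an open set, which the flow maps diffeomorphically onto an open set $\Omega_\tau$. On $\{u>0\}$, the heat equation is the continuity equation for (4). By Liouville's formula, the survivors have sub-probability density $u_\tau\mathbf 1_{\Omega_\tau}$.

Along a trajectory,

$$\frac{d}{d\tau}\log u_\tau(X_\tau)=\frac{\Delta u_\tau}{u_\tau}(X_\tau)-|\dot X_\tau|^2.\tag{5}$$

The integral of $|\Delta u|/u$ over the trajectory's lifetime in $[0,T_*]$ has expectation at most $\int_0^{T_*}\|\Delta u_\tau\|_1d\tau$. It is therefore almost surely finite. The last term of (5) can only increase $\log u$ as $\tau$ decreases. Hence almost every trajectory stays in a compact subset of $\{u>0\}$ and extends to $\tau=0$. ∎

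We record two consequences. Differentiating a smooth function $\Psi(x,\tau)$ along trajectories and taking expectations gives

$$\Big[\int\Psi\,d\mu_\tau\Big]_{\tau_1}^{\tau_2}=\int_{\tau_1}^{\tau_2}\!\int_{\Omega_\tau}\big(u\,\partial_\tau\Psi-\nabla\Psi\cdot\nabla u\big)\,d\mathcal M\,d\tau.\tag{6}$$

Also, $\int_{\Omega_\tau}u_\tau=1$. So every probability density $\rho$ satisfies

$$\int_{\Omega_\tau^c}\rho=\int_{\Omega_\tau}(u_\tau-\rho)\le\|u_\tau-\rho\|_1,\qquad \|\mu_\tau-\rho\|_1\le2\|u_\tau-\rho\|_1.\tag{7}$$

### A.2. Comparison with a Positive Solution

Write
$$H=-\Delta/L^2,\qquad s=L^2\tau,\qquad \rho_\tau=e^{-(s+\alpha)H}\nu,\qquad D(s)=\|u_\tau-\rho_\tau\|_1.$$

**Lemma 2 (Multiplier Estimates).** *For $s>0$,*

$$D(s)\le C(1+s)^{-2}+Ce^{-s/4}\|u_0\|_1,\tag{8}$$

$$\|(1-H)u_\tau\|_1\le C+Ce^{-s/4}\|(1-H)_+^{\alpha+1}\nu\|_1.\tag{9}$$

*Proof.* Let $F$ be smooth on $[0,\infty)$ and decay exponentially together with its derivatives. Taylor's formula gives

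$$F(y)=\frac{(-1)^{d+1}}{d!}\int_0^\infty(1-y/a)_+^d\,a^dF^{(d+1)}(a)\,da.$$

By (F2), $\|F(H)\|_{1\to1}\le C\int_0^\infty a^d|F^{(d+1)}(a)|\,da$.

Fix a smooth $\chi$ that equals $1$ on $[0,1/2]$ and $0$ on $[3/4,\infty)$. Let $f$ be a fixed smooth function on $[0,1)$, and let $j\in\{0,2\}$. The Leibniz rule gives

$$\|e^{-sH}H^j(\chi f)(H)\|_{1\to1}\le C(1+s)^{-j},\qquad \|e^{-sH}(1-\chi(H))\|_{1\to1}\le Ce^{-s/4}.$$

Now split

$$u_\tau-\rho_\tau=e^{-sH}\chi(H)\big((1-H)_+^\alpha-e^{-\alpha H}\big)\nu+e^{-sH}(1-\chi(H))(u_0-\rho_0).$$

The function $(1-y)^\alpha-e^{-\alpha y}$ vanishes to second order at $0$, and $\|\rho_0\|_1=1\le\|u_0\|_1$. This proves (8). The same splitting of $(1-H)u_\tau=e^{-sH}(1-H)_+^{\alpha+1}\nu$, with $j=0$, proves (9). ∎

Set $s_0=16d\log L$. By (F1), $\|u_0\|_\infty\le CL^d$. Hence (8) gives, for every target,

$$D(s)\le C(1+s)^{-2}\qquad(s\ge s_0/2).\tag{10}$$

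## B. Proof of Theorem 1 (Displacement of Almost All Samples)

Let
$$\varphi(\xi)=e^{\xi_1}\cos(\sqrt2\,\xi_2),\qquad \xi\in\mathbb R^d.$$
We first approximate $\varphi$ by plane waves with rational directions. We then reproduce this approximation at many sites, transfer it to $\mathcal M$, and follow the mass.

### B.1. Plane Waves with Rational Directions

**Lemma 3 (Rational Superoscillation).** *There is an absolute constant $C_1$ with the following property. For large $S$, there are an integer $q\le e^{O(\log^2S)}$, finitely many unit vectors $\omega_j\in q^{-1}\mathbb Z^d$, and numbers $c_j\in\mathbb C$ with $\sum_j|c_j|\le e^{C_1S}$, such that*

$$\operatorname{Re}\sum_jc_je^{i\omega_j\cdot\xi}=\varphi(\xi)+O(e^{-2S})\qquad\text{in }C^1(|\xi|\le2S).$$

*Proof.* It suffices to work in the first two coordinates. Let $m$ be an integer, to be chosen below.

*Directions.* We use the rotations of Volder (1959). Put $\vartheta_l=2\arctan2^{-l}$, so that
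$$e^{i\vartheta_l}=\frac{(2^l+i)^2}{4^l+1},\qquad \vartheta_{l-1}\le2\vartheta_l.$$
Start with an angle in $[0,1]\subset[0,\vartheta_0)$. For $l=1,\dots,l_0=\lceil\log_28m\rceil$, subtract $\vartheta_l$ whenever the result is nonnegative. By induction, the remainder after step $l$ is below $\vartheta_l$. The final remainder is thus below $1/(4m)$.

Apply this to the angles $j/(2m)$, $0\le j\le2m$, and let $z_j$ be the product of the rotations used. Then $|z_j|=1$ and $|z_j-z_k|\ge|j-k|/(8m)$. The coordinates of all the $z_j$ have common denominator
$$q=\prod_{l=1}^{l_0}(4^l+1)=e^{O(\log^2m)}.$$

*Weights.* For $z\ne0$, define
$$\omega(z)=\Big(\frac{z+z^{-1}}2,\frac{z-z^{-1}}{2i}\Big),\qquad F_\xi(z)=e^{i\omega(z)\cdot\xi}.$$
Put $\omega_j=\omega(z_j)$ and $z_*=i(\sqrt2-1)$. Then $\omega(z_*)=(-i,\sqrt2)$, so $\varphi(\xi)=\operatorname{Re}F_\xi(z_*)$. Take the Lagrange weights

$$c_j=(z_j/z_*)^m\prod_{k\ne j}\frac{z_*-z_k}{z_j-z_k}.$$

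We have $\prod_{k\ne j}|z_j-z_k|\ge(m!)^2(8m)^{-2m}\ge(8e)^{-2m}$. Hence $\sum_j|c_j|\le C_0^m$ for an absolute constant $C_0\ge3$.

*Error.* The functional $\Lambda F=F(z_*)-\sum_jc_jF(z_j)$ annihilates $z^k$ for $|k|\le m$. For $|k|>m$, it satisfies $|\Lambda z^k|\le2C_0^{|k|}$.

Let $t=eC_0$ and $|\xi|\le2S$. On the circles $|z|=t^{\pm1}$ we have $|F_\xi|+|\nabla_\xi F_\xi|\le Ce^{2tS}$. By Cauchy's estimates, the $k$th Laurent coefficients of these functions are at most $Ce^{2tS}t^{-|k|}$. Therefore
$$|\Lambda F_\xi|+|\nabla_\xi\Lambda F_\xi|\le Ce^{2tS-m}.$$
Choose $m=\lceil(2t+2)S\rceil$. ∎

### B.2. One Set of Sources Serves Many Sites

The Euclidean model of the truncated kernel is

$$E_s(z)=(2\pi)^{-d}\int_{|\zeta|\le1}(1-|\zeta|^2)^\alpha e^{-s|\zeta|^2}e^{i\zeta\cdot z}\,d\zeta.$$

Write $e^{-s|\zeta|^2}=e^{-s}e^{s(1-|\zeta|^2)}$ and expand the last factor. The Bessel formula for Bochner–Riesz kernels gives

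$$E_s(z)=\frac{e^{-s}}{(2\pi)^{d/2}}\sum_{k\ge0}\frac{s^k}{k!}\,2^{\alpha+k}\,\Gamma(\alpha+k+1)\,\frac{J_{d/2+\alpha+k}(|z|)}{|z|^{d/2+\alpha+k}}.$$

Use the large-argument asymptotics for $k=0$ and the bound $|J_a|\le1$ for $k\ge1$. For the gradient, use $(r^{-a}J_a)'=-r^{-a}J_{a+1}$. With
$$\gamma=\frac{d+1}2+\alpha$$
and a constant $\kappa>0$, we obtain for $|z|\ge4(1+s)$

$$\begin{aligned}
E_s(z)&=\kappa e^{-s}|z|^{-\gamma}\Big[\cos\big(|z|-\tfrac{\pi\gamma}2\big)+O\big((1+s)|z|^{-1/2}\big)\Big],\\
\nabla E_s(z)&=-\kappa e^{-s}|z|^{-\gamma}\Big[\sin\big(|z|-\tfrac{\pi\gamma}2\big)+O\big((1+s)|z|^{-1/2}\big)\Big]\frac z{|z|}.
\end{aligned}\tag{11}$$

The hypothesis $\alpha<\alpha_*$ says exactly that $\gamma<d$.

**Lemma 4 (Simultaneous Superoscillation).** *Let $0\le\alpha<\alpha_*$. There is $\varepsilon=\varepsilon(d,\alpha)\in(0,1)$ such that the following holds for large $R$ and $S=\varepsilon\log R$. There exist*

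- *distinct sites $x_1,\dots,x_P\in10S\,\mathbb Z^d$, with $|x_i|\le R$ and $1\le P\le R^d$, and*
- *a positive measure $\sigma$ on $\{|y|\le2R\}$, of mass $O(Pe^{-S})$,*

*such that, uniformly in $i$ and in $0\le s\le\log^2R$,*

$$(E_s*\sigma)(x_i+\xi)=e^{S-s}\varphi(\xi)+O(e^{-S})\qquad\text{in }C^1(|\xi|\le2S).$$

*Proof.* Fix $\theta\in(\gamma/d,1)$, and note that $\theta>1/2$. Fix an integer $K$ with $(K+1)(1-\theta)\ge2$. Take $\omega_j,c_j,q$ from Lemma 3, and put $\eta=e^{-(C_1+2)S}$.

*Choosing the sites.* For $|x|\le R^\theta$ and a unit vector $\omega$, Taylor expansion of $R\sqrt{1+2\omega\cdot x/R+|x|^2/R^2}$ gives

$$|x+R\omega|=R+\sum_{1\le|\beta|\le K}f_\beta(\omega)\,x^\beta R^{1-|\beta|}+O(1/R).$$

The $f_\beta$ are fixed polynomials of degree at most $K$ with rational coefficients. So there is a positive integer $Q=O(q^K)$ such that every $Qf_\beta(\omega_j)$ is an integer of size $O(Q)$. For large $R$, we have $Q\le e^S$.

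Up to $O(1/R)$, all the phases $|x+R\omega_j|$ modulo $2\pi$ are therefore determined by the single point

$$Y(x)=\big(x^\beta R^{1-|\beta|}/Q\bmod2\pi\big)_{1\le|\beta|\le K}.$$

This point lies in a torus whose dimension depends only on $d$ and $K$, and not on the number of directions.

Partition that torus into cubes of side between $\eta/(2Q)$ and $\eta/Q$. Among the points of $10S\,\mathbb Z^d$ with $|x|\le R^\theta$, keep those that $Y$ sends to a most populated cube. Their number satisfies

$$R^d\ge P\ge R^{\theta d}e^{-C_2S},$$

where $C_2$ does not depend on $\varepsilon$. There are then numbers $\phi_j$, independent of $i$, with

$$|x_i+R\omega_j|=\phi_j+O(\eta+1/R)\pmod{2\pi}.$$

Now fix $\varepsilon$ so small that

$$e^{(C_1+C_2+2)S}\le R^{\theta d-\gamma},\qquad \eta\ge R^{-(1-\theta)/2}.\tag{12}$$

*Choosing the sources.* Pick $t_j\in[0,2\pi)$ with $\phi_j+t_j-\pi\gamma/2=\arg c_j$ modulo $2\pi$. Set

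$$y_j=-(R+t_j)\omega_j,\qquad \sigma=\kappa^{-1}e^SR^\gamma\sum_j|c_j|\,\delta_{y_j}.$$

By the first inequality in (12), $\sigma$ has mass $O(Pe^{-S})$.

For $|\xi|\le2S$, the vector $z=x_i+\xi-y_j$ satisfies

$$\frac zR=\omega_j+O(R^{\theta-1}),\qquad |z|=|x_i+R\omega_j|+t_j+\omega_j\cdot\xi+O(SR^{\theta-1}).$$

By the second inequality in (12), these errors and the bracketed errors in (11) are all $O(\eta)$. Consequently, in $C^1(|\xi|\le2S)$,

$$\begin{aligned}(E_s*\sigma)(x_i+\xi)&=e^{S-s}\sum_j|c_j|\big[\cos(\omega_j\cdot\xi+\arg c_j)+O(\eta)\big]\\&=e^{S-s}\big[\varphi(\xi)+O(e^{-2S})\big].\end{aligned}$$

This proves the lemma. ∎

### B.3. The Target on the Manifold

Use the rescaled coordinates of (F1), and apply Lemma 4 with $R=L^{1/(8d)}$. Put $w=S^{2/3}$. Then $s_0=O(S)$ and $S+w\le s_0\le\log^2R$. Call a quantity *negligible* if it is $O(S^{-k})$ for every $k$, uniformly in the site, the position and the time.

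Fix a Schwartz function $b\ge0$ with $\int b=1$ whose Fourier transform is supported in $\{|\zeta|\le1/2\}$. For example, normalize $|f|^2$ with $\hat f\in C_c^\infty(|\zeta|<1/4)$. Let

$$\sigma'=\sigma+\mathbf 1_{|y|\le2R}\sum_{i=1}^Pb(y-x_i)\,dy.$$

Its mass is $Z=(1+o(1))P$. Regard $\sigma'/Z$ as a probability measure on $\mathcal M$, and define

$$\nu=e^{L^{-4}\Delta}(\sigma'/Z).$$

This density is smooth and strictly positive.

*The truncated kernel.* Let $K_s(x,y)$ be $L^{-d}$ times the kernel of the map $\nu\mapsto u_{s/L^2}$. The multiplier $(1-a^2)^\alpha e^{-sa^2}\mathbf 1_{a\le1}$ decreases from $1$ to $0$, so it is an average of sharp cutoffs. Thus (1) gives
$$K_s(x,y)=E_s(x-y)+O(L^{-1/2})$$
uniformly in $s\ge0$. If $\alpha=0$ and $N$ splits an eigenspace, the omitted terms contribute only $O(1/L)$, by (F1) and Cauchy–Schwarz.

Both kernels have bounded second derivatives in $x$: for $K_s$, this is Bernstein's inequality. By interpolation, their gradients differ by $O(L^{-1/4})$ for $|x|,|y|\le3R$.

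*The solution near a site.* Put $U(x,s)=ZL^{-d}u_{s/L^2}(x)$. The smoothing in the definition of $\nu$ shifts $s$ by $L^{-2}$, and $\partial_sE_s$ is bounded in $C^1$. Therefore
$$U=E_s*\sigma'+O(ZL^{-1/4})\qquad\text{in }C^1(|x|\le3R).$$
The error is $O(L^{-1/8})$, which is negligible. Removing the cutoff $\mathbf 1_{|y|\le2R}$ from $\sigma'$ also has negligible effect.

The function $g_s=E_s*b$ is the Euclidean heat evolution of the Schwartz function $g_0$. Hence, for every $k$,

$$|g_s(\xi)|+|\nabla g_s(\xi)|\le C_k\big(1+|\xi|/\sqrt{1+s}\big)^{-k}.$$

For $s\le s_0$, this bound is negligible when $|\xi|\ge w/4$. On $B(x_i,2S)$, the total contribution of the other sites is negligible too, because the sites lie in $10S\,\mathbb Z^d$. By Lemma 4, for $|\xi|\le2S$ and $0\le s\le s_0$,

$$U(x_i+\xi,s)=e^{S-s}\varphi(\xi)+r_i(\xi,s),\tag{13}$$

where $|r_i|+|\nabla r_i|$ is bounded, and is negligible for $|\xi|\ge w/4$.

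### B.4. Following the Mass

In this subsection we index $\mu$ and $\Omega$ by $s$. In our coordinates, $\mu_s$ has density $Z^{-1}UJ\mathbf 1_{\Omega_s}$ and velocity $-G\nabla U/U$. The volume factor $J$ and the inverse metric $G$ are within $O(R^2/L^2)$ of $1$ and $I$. By (13), $|\nabla U|\le Ce^{3S}$ on the balls $B(x_i,2S)$, so $(G-I)\nabla U$ is negligible there.

Let $\psi(\xi,s)$ be smooth and supported in $|\xi|<2S$, with $\int|\nabla\psi|\,d\xi\le CS^d$. Put $\Psi(x,s)=\sum_i\psi(x-x_i,s)$. By (6), the change of $\int\Psi\,d\mu_s$ over a subinterval of $[0,s_0]$ is at most

$$\frac2Z\sum_i\int\!\!\int_{x_i+\xi\in\Omega_s}\big|U\partial_s\psi-\nabla\psi\cdot\nabla U\big|\,d\xi\,ds+\text{negligible}.\tag{14}$$

**Step 1: At time $s_0$ the samples are near the sites.** The measure $\sigma'/Z$ gives mass $1-o(1)$ to $\bigcup_iB(x_i,w/8)$. By (F3), heat flow for rescaled time $O(S)$ moves it by $O(\sqrt S)=o(w)$ in rescaled $W_1$ distance. By Markov's inequality, both $\nu$ and the density $\rho$ of Appendix A.2 at time $s_0$ give mass $1-o(1)$ to
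$$\mathcal A=\bigcup_iB(x_i,w/4).$$
By (7) and (10), $\mu_{s_0}(\mathcal A)=1-o(1)$.

**Step 2: They stay there until time $S+w$.** Let $\psi(\xi)\in[0,1]$ be a cutoff that equals $1$ on $B(0,w/4)$, is supported in $B(0,w/2)$, and has bounded gradient. For $s\ge S+w$, (13) shows that on the support of $\nabla\psi$,
$$|\nabla U|\le2e^{-w/2}+\text{negligible}.$$
So (14) is negligible, and

$$\mu_{S+w}\Big(\bigcup_iB(x_i,w/2)\Big)=1-o(1).$$

**Step 3: They then travel at unit speed.** For $0\le s\le S+w$, use the moving box

$$\psi(\xi,s)=\chi_1(\xi_1+s-S)\prod_{k=2}^d\chi_2(\xi_k).$$

Here $\chi_1$ and $\chi_2$ are smooth, even and nonincreasing on $[0,\infty)$, and are chosen as follows.

- The cutoff $\chi_1$ equals $1$ on $[0,4w]$, vanishes beyond $4w+1$, and has $|\chi_1'|\le2$.
- The cutoff $\chi_2$ equals $1$ on $[0,\ell]$ and vanishes beyond $\ell+e^{-4S}$, where $\ell\in[w,w+3]$ is a multiple of $\pi/\sqrt2$.

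Then $\psi$ is supported in $|\xi|<2S$ and $\int|\nabla\psi|\,d\xi\le Cw^{d-1}$. At time $S+w$, it equals $1$ on $B(0,w/2)$. Since $\partial_s\psi=\partial_1\psi$ and $\partial_1\varphi=\varphi$,

$$U\partial_s\psi-\nabla\psi\cdot\nabla U=(r_i-\partial_1r_i)\,\partial_1\psi-\sum_{k\ge2}\partial_k\psi\,\partial_kU.$$

Consider first the terms with $k\ge2$. On the support of $\partial_k\psi$ we have $|\xi|\ge w$, so $\partial_kr_i$ is negligible. For $k\ge3$, $\partial_k\varphi=0$. For $k=2$, the choice of $\ell$ gives $|\sin(\sqrt2\,\xi_2)|\le\sqrt2e^{-4S}$, so $e^{S-s}|\partial_2\varphi|\le2e^{-S}$. These terms contribute negligibly to (14).

The first term is bounded, and is negligible where $|\xi|\ge w/4$. It remains to bound the volume of

$$\Gamma_{i,s}=\{\xi:\ |\xi|<w/4,\ \ \partial_1\psi(\xi,s)\ne0,\ \ x_i+\xi\in\Omega_s\}.$$

On this set, $|\xi_1+s-S|\ge4w$ and $\xi_1+s-S\le5w/4$. Hence $\xi_1+s-S\le-4w$, which gives $S-s+\xi_1\ge3w$. By (13), at each point of $\Gamma_{i,s}$ either $|\cos(\sqrt2\,\xi_2)|\le e^{-w}$ or $|U|\ge e^w$. On $\Omega_s$ the density of $\mu_s$ equals $|U|J/Z$, so

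$$|\Gamma_{i,s}|\le Cw^de^{-w}+2Ze^{-w}\mu_s(B(x_i,w/4)).$$

The balls are disjoint and $P\le2Z$. Thus $Z^{-1}\sum_i|\Gamma_{i,s}|\le Cw^de^{-w}$, and all of (14) is negligible.

It follows that $\mu_0(\mathcal B)=1-o(1)$, where $\mathcal B$ is the support of $\Psi(\cdot,0)$. This set lies within $O(w)$ of the points $x_i+Se_1$. The sites are $10S$-separated, so the Riemannian distance from $\mathcal A$ to $\mathcal B$ is at least

$$(1-o(1))\frac SL=(1-o(1))\frac{\varepsilon}{8d}\,\frac{\log L}{L}.$$

This proves Theorem 1 with $c=\varepsilon/(16d)$. ∎

**Targets Bounded Below.** Replace $\nu$ by $\frac12(\nu+1/V)$, and use $2Z$ in place of $Z$ in the definition of $U$. This adds the negligible constant $ZL^{-d}/V$ to $U$. The same three steps give $\mu_0(\mathcal B)\ge\frac12-o(1)$. The new target gives mass $o(1)$ to the $S/(2L)$-neighborhood of $\mathcal B$, so its $W_1$ error is at least $(\frac14-o(1))S/L$.

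## C. Upper Bounds and Rates

### C.1. Proof of Theorem 2 (Uniform Error Bounds)

We return to the time variable $\tau=s/L^2$ and the notation of Appendix A.2. Both $\mu_\tau$ and $\rho_\tau$ tend to the uniform law as $\tau\to\infty$. Test (6) and the heat equation against a smooth 1-Lipschitz function. Kantorovich duality gives, for $T\ge0$,

$$W_1(\mu_T,\rho_T)\le\int_T^\infty\Big(\|\nabla(u_\tau-\rho_\tau)\|_1+\int_{\Omega_\tau^c}|\nabla\rho_\tau|\Big)d\tau.$$

By (F3), the first term is at most $C\tau^{-1/2}D(s/2)$. By Cauchy–Schwarz, (7) and (F3), the second is at most $C\tau^{-1/2}D(s)^{1/2}$. Bounding $W_1(\rho_T,\nu)$ by (F3) as well, we obtain

$$W_1(\mu_T,\nu)\le C\sqrt{T+L^{-2}}+\frac CL\int_{L^2T}^\infty\frac{D(s/2)+D(s)^{1/2}}{\sqrt s}\,ds.\tag{15}$$

**(a)** Since $\|u_0\|_1\ge1$, estimate (8) gives $D(s)\le C\|u_0\|_1(1+s)^{-2}$. Take $T=0$ in (15).

**(b)** Take $T=s_0/L^2$. By (10) and (15), $W_1(\mu_T,\nu)\le CL^{-1}\sqrt{\log L}$. It remains to bound the distance traveled between times $T$ and $0$. Integrating (5) and using Lemma 1,

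$$\mathbb E\int_0^T|\dot X_\tau|^2d\tau=\mathbb E\log u_0(X_0)-\int_{\Omega_T}u_T\log u_T+\int_0^T\!\!\int_{\Omega_\tau}\Delta u_\tau\,d\mathcal M\,d\tau.$$

The first term on the right is at most $\log(CL^d)$. The second, with its sign, is at most $V/e$. On $\Omega_\tau$ we have $u_\tau>0$, and hence

$$\Delta u_\tau\le(\Delta+L^2)u_\tau=L^2(1-H)u_\tau.$$

This inequality gains one order of Riesz summability. Since $\alpha+1\ge\alpha_*$, estimates (9) and (2) bound the third term by

$$\int_0^{s_0}\big(C+Ce^{-s/4}\log L\big)\,ds\le C\log L.$$

By Cauchy–Schwarz,

$$W_1(\mu_0,\mu_T)\le\Big(T\;\mathbb E\int_0^T|\dot X_\tau|^2d\tau\Big)^{1/2}\le C\,\frac{\log L}L.$$

The triangle inequality completes the proof. ∎

### C.2. Proof of Corollary 1 (Rates and the Critical Order)

Since $L\asymp N^{1/d}$, the statements for $\alpha<\alpha_*$ follow from Theorems 1 and 2(b). For $\alpha>\alpha_*$, (F2) gives $\|u_0\|_1\le C$, and Theorem 2(a) gives the upper bound.

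The remaining lower bound is the standard quadrature argument. The origin lies in the convex hull of $\{(h_1(x),\dots,h_N(x)):x\in\mathcal M\}$. By Carathéodory's theorem, some probability measure with at most $N+1$ atoms has $a_1=\dots=a_N=0$.

For a small constant $c>0$, the balls of radius $cN^{-1/d}$ around these atoms cover at most half of $\mathcal M$. The measure is therefore at $W_1$ distance at least $\frac c2N^{-1/d}$ from uniform. Heat flow for a sufficiently short time makes it smooth and strictly positive, keeps these coefficients zero, and retains at least half of that distance. For the resulting target, the sampler outputs the uniform law. ∎
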